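# Upper-Bounds for Quadratic 0−1 Maximization: the Sharp Exponent in Terms of the Oscillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Boros, Crama and Hammer defined three upper bounds $C_k$, $M_k$ and $L_k$ on the maximum of a quadratic pseudo-Boolean function $f$ of $n$ variables, and proved that they coincide. We determine how large the common value can be in terms of the oscillation of $f$.

Normalize $f$ so that its average is $0$ and the absolute values of its coefficients in $\pm1$ variables add up to $1$. Suppose that $\max f-\min f\le\lambda$, where $\mathrm e^{-\sqrt{\ln n}}\le\lambda\le1$. We prove that, for all $2\le k\le n$,
$$C_k=M_k=L_k\le 63\,\lambda^{\theta},\qquad \theta=\frac{2\ln k}{\ln (nk)}.$$
For large $n$ and every such $k$ and $\lambda$, this is best possible up to an absolute constant factor, even for bilinear $f$ and for the stronger Sherali–Adams bound.

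## 1 Introduction

A *quadratic pseudo-Boolean function* is a polynomial $f$ of degree at most two, regarded as a function on $\{0,1\}^n$. We write $\bar f$ for its average. Its *oscillation* is $\operatorname{osc}(f)=\max f-\min f$. Its *weight* $w(f)$ is the sum of the absolute values of its nonconstant coefficients in the variables $2x_i-1$.

Extending the roof duality of [9], Boros, Crama and Hammer [5] bounded $\max f$ by complementation, majorization and linearization, using $k$ variables at a time. Their main theorem says that the three bounds agree: $C_k=M_k=L_k$. The common value is at most $\bar f+w(f)$ for $k=2$, and it decreases to $\max f$ at $k=n$. The theorem does not say how fast.

Later work on this question mostly concerns the Sherali–Adams bound $\mathrm{SA}_k\le C_k$ of [15].

- Charikar, Makarychev and Makarychev [6] showed that a gap of $2-\epsilon$ for maximum cut survives up to level $n^{\gamma}$, for some $\gamma=\gamma(\epsilon)>0$.
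- O'Donnell and Schramm [13] considered graphs whose random walk has all nontrivial eigenvalues at most $\lambda$ in absolute value, and their signed analogues. They showed that level $n^{O(\ln(1/\epsilon)/\ln(1/\lambda))}$ certifies a cut value of at most $\frac12+\epsilon$, if $\epsilon$ is not too small in terms of $\lambda$. Their certificates also apply to $C_k$. They remarked that the construction of [6] appears to match this up to a constant factor in the exponent.
- Hopkins, Schramm and Trevisan [10] proved that level $n^\alpha$ beats the ratio $\frac12$ for maximum cut, for every $\alpha>0$. They also observed that the worst approximation ratio for general quadratic forms is $\Theta(n/k)$. The latter gives no information when $\max f-\bar f$ is much larger than $(k/n)\,w(f)$.

Here we find the exact exponent in the trade-off between level and accuracy. Let $n$ be large and $\mathrm e^{-\sqrt{\ln n}}\le\lambda\le1$. Among the functions with $\operatorname{osc}(f)\le\lambda w(f)$, the largest value of $(C_k-\bar f)/w(f)$ is
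$$\Theta\big(\lambda^{2\ln k/\ln(nk)}\big)\qquad\text{for all }2\le k\le n,$$
with absolute constants. The same holds for $\mathrm{SA}_k$. For $k=n^\alpha$ the exponent is $2\alpha/(1+\alpha)$. As a consequence, on a randomly signed random graph of large constant average degree $d$, both bounds are $\Theta(n\,d^{1/(1+\alpha)})$ with high probability.

The upper estimate follows the random walk method of [13]. To reach the right exponent we add a trace norm inequality for the locally positive semidefinite matrices studied in [4].

The lower estimate takes most of the work. As in [6], we build a locally positive semidefinite matrix on a random graph and round it by hyperplanes [7]. Our matrix is a sum over non-backtracking walks, a device used for semidefinite programs in [1, 2]. We also enlarge each set of variables to a closed set, as is customary in lower bounds for hierarchies (see [3]). The main difficulty is that the exact exponent requires walks of length about $\log_d(nk)$. For $k=n^\alpha$ this exceeds the typical distance between two vertices, so we have to use cancellation between walks, simultaneously for all sets of $k$ vertices.

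## 2 Localization

Put $\xi_0=1$ and $\xi_i=2x_i-1$ for $i=1,\dots,n$. A quadratic pseudo-Boolean function has a unique expression
$$f=\bar f+\sum_{0\le i<j\le n}a_{ij}\xi_i\xi_j, \tag{2.1}$$
and $w(f)=\sum|a_{ij}|$. We call $f$ *bilinear* if $\{1,\dots,n\}$ splits into two classes so that every pair with $a_{ij}\ne0$ has one index in each class. Complementing one class then changes the sign of $f-\bar f$, so that $\operatorname{osc}(f)=2(\max f-\bar f)$.

Let $\mathcal P_k$ be the cone generated by the nonnegative quadratic functions of at most $k$ variables. The bound $C_k$ is the least constant $c$ with $c-f\in\mathcal P_k$. The bound $L_k$ is the maximum of $\mathbf L(f)$ over the linear functionals $\mathbf L$ on quadratic functions such that
$$\mathbf L(1)=1,\qquad \mathbf L(g)\ge0\quad\text{for all }g\in\mathcal P_k. \tag{2.2}$$
Since $C_k=M_k=L_k$ by [5], we shall not need the definition of $M_k$.

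A *consistent family* assigns a probability distribution on $\{0,1\}^S$ to every set $S$ of at most $k$ variables, so that the marginals agree. Such a family gives a functional satisfying (2.2), and $\mathrm{SA}_k$ is the maximum of $\mathbf L(f)$ over these special functionals. Thus
$$\max f\le \mathrm{SA}_k\le C_k=M_k=L_k.$$
Throughout the paper,
$$\theta\stackrel{\rm def}{=}\frac{2\ln k}{\ln(nk)}\in(0,1].$$

**Theorem 2.1** *There are absolute constants $c_0>0$ and $n_0$ such that the following holds for all $2\le k\le n$ and $\mathrm e^{-\sqrt{\ln n}}\le\lambda\le1$.*

*(a) Every quadratic pseudo-Boolean function $f$ of $n$ variables with $\operatorname{osc}(f)\le\lambda w(f)$ satisfies*
$$C_k=M_k=L_k\le\bar f+63\,\lambda^\theta w(f).$$

*(b) If $n\ge n_0$, then some nonconstant bilinear $f$ of $n$ variables with $\operatorname{osc}(f)\le\lambda w(f)$ satisfies*
$$C_k=M_k=L_k\ge \mathrm{SA}_k\ge\bar f+c_0\,\lambda^\theta w(f).$$

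Part (a) is proved in Section 3, and part (b) in Sections 4–6. Both use the following notion. A symmetric matrix with unit diagonal is a *$k$-local correlation matrix* if all its principal submatrices of order at most $k$ are positive semidefinite. Its entries then lie in $[-1,1]$.

**Lemma 2.2** *(a) If $\mathbf L$ satisfies (2.2), then $X_{ij}=\mathbf L(\xi_i\xi_j)$, $0\le i,j\le n$, is a $k$-local correlation matrix.*

*(b) If $X$ is a $k$-local correlation matrix indexed by $1,\dots,n$, then some consistent family has $\mathbf E\,\xi_i\xi_j=\frac2\pi\arcsin X_{ij}$ for $1\le i,j\le n$.*

**Proof.** If $z$ has at most $k$ nonzero entries, then $(\sum z_i\xi_i)^2\in\mathcal P_k$, which gives (a). For (b) we follow [6]. On a set $S$, take the signs of a centered Gaussian vector whose covariance is the principal submatrix $X[S]$. These distributions are consistent, and the formula for the correlations is the one used in [7]. □

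For matrices, $\|\cdot\|$ denotes the spectral norm, $\|\cdot\|_*$ the sum of the singular values, and $\langle\cdot,\cdot\rangle$ the entrywise inner product. We often use the fact that a matrix with absolute row sums at most $a$ and absolute column sums at most $b$ has norm at most $\sqrt{ab}$.

## 3 Interpolation

In this section we prove an estimate which holds without any restriction on $\lambda$.

**Theorem 3.1** *If $\operatorname{osc}(f)\le\lambda w(f)$, then for $2\le k\le n$ and every integer $t\ge1$,*
$$L_k-\bar f\le\Big(6\,k^{-1/(2t)}+18\,\lambda\,(n/k)^{1/(4t)}\Big)\,w(f).$$

Two lemmas precede the proof. The first is a sampling argument of the kind used in [13, 10]; see also [11].

**Lemma 3.2** *If $X$ is a $k$-local correlation matrix, then $y^{\top}Xy\ge-\|y\|_1^2/(k-1)$ for every vector $y$.*

**Proof.** Assume $\|y\|_1=1$. Draw $k$ independent indices with probabilities $|y_i|$, and let $z$ be the sum of the corresponding unit vectors, each multiplied by the sign of $y_i$. Then $0\le\mathbf E\,z^\top Xz=k+k(k-1)\,y^\top Xy$. □

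**Lemma 3.3** *Let the indices of a symmetric matrix $Z$ be partitioned into $r$ blocks, so that the principal submatrix on any one or two blocks is positive semidefinite. Then $\|Z\|_*\le2\sqrt r\,\operatorname{tr}Z$.*

**Proof.** After an orthogonal change of basis in each block, the $i$-th diagonal block is a diagonal matrix $D_i$ with entries $\mu_{i1}\ge\mu_{i2}\ge\dots\ge0$. We extend these sequences by zeros and put $m_a=\sum_i\mu_{ia}$. By positive semidefiniteness, block $(i,j)$ equals $D_i^{1/2}Q_{ij}D_j^{1/2}$ for some $Q_{ij}$ with $\|Q_{ij}\|\le1$.

Define $Z'$ by multiplying the entry of $Z$ in row $(i,a)$ and column $(j,b)$ by $1$, $\frac12$ or $0$, according as $b>a$, $b=a$ or $b<a$. Then $Z=Z'+Z'^\top$. The squared length of row $(i,a)$ of $Z'$ is at most
$$\sum_j\sum_{b\ge a}\mu_{ia}\mu_{jb}\,Q_{ij}(a,b)^2\le\mu_{ia}m_a.$$
The trace norm is at most the sum of the lengths of the rows. Hence
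$$\|Z'\|_*\le\sum_a\sqrt{m_a}\sum_i\sqrt{\mu_{ia}}\le\sqrt r\sum_a m_a=\sqrt r\,\operatorname{tr}Z.\qquad\square$$

**Proof of Theorem 3.1.** We may assume $\bar f=0$ and $w(f)=1$. Write $f=\xi^\top A\xi$, where $A$ is symmetric with zero diagonal and $\sum_{i,j}|A_{ij}|=1$. By Lemma 2.2, $L_k=\langle A,X\rangle$ for some $k$-local correlation matrix $X$. In particular, $0\le L_k\le1$.

The form $u^\top Au$ is even and multilinear, so on $[-1,1]^{n+1}$ its values lie between $\min f$ and $\max f$. For $y,z$ in this cube, put $u=(y+z)/2$ and $v=(y-z)/2$. Then
$$|y^\top Az|=|u^\top Au-v^\top Av|\le\lambda.$$
Under this condition, the factorization form of Grothendieck's theorem (see [14]) provides probability vectors $p,p'$ such that
$$|y^\top Az|\le2\lambda\Big(\sum p_iy_i^2\Big)^{1/2}\Big(\sum p'_iz_i^2\Big)^{1/2}\quad\text{for all real }y,z.$$
Define a probability vector by $\pi_i=\frac14\big(p_i+p'_i+2\sum_j|A_{ij}|\big)$. Indices with $\pi_i=0$ correspond to zero rows of $A$, and we discard them. Put
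$$\Pi=\operatorname{diag}(\pi),\qquad K=\tfrac12\Pi^{-1}A,\qquad N=\Pi^{1/2}K\,\Pi^{-1/2}.$$
The absolute row sums of $K$ are at most $1$, and $N$ is symmetric with $\|N\|\le4\lambda$.

For a polynomial $q(z)$ in one variable, let $\Lambda(q)=\langle X,\Pi\,q(K)\rangle$. Then $\Lambda(1)=1$ and $\Lambda(z)=a$, where $a=L_k/2\in[0,\frac12]$. Let $|q|$ be the sum of the absolute values of the coefficients of $q$. We have $\Pi\,q(K)^2=q(K)^\top\Pi\,q(K)$, and every row of $q(K)$ has $\ell_1$ norm at most $|q|$. Applying Lemma 3.2 to these rows gives
$$\Lambda(q^2)\ge-|q|^2/(k-1). \tag{3.1}$$
Now consider the identity
$$z^{2t}-2ta^{2t-1}z+(2t-1)a^{2t}=ta^{2t-2}(z-a)^2+\sum_{j=1}^{t-1}ja^{2j-2}\big(z^{t-1-j}(z^2-a^2)\big)^2.$$
The multipliers of the squares add up to at most $16/9$, and each squared polynomial has $|q|\le3/2$. So (3.1) yields
$$\Lambda(z^{2t})\ge a^{2t}-\frac4{k-1}\ge a^{2t}-\frac8k. \tag{3.2}$$

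On the other hand, $Z=\Pi^{1/2}X\Pi^{1/2}$ has trace $1$. Its indices can be split into $r\le6n/k$ blocks of size at most $\lfloor k/2\rfloor$. By Lemma 3.3,
$$\Lambda(z^{2t})=\langle Z,N^{2t}\rangle\le5\sqrt{n/k}\,(4\lambda)^{2t}. \tag{3.3}$$
Combining (3.2) and (3.3) and taking roots, we get
$$a\le\sqrt8\,k^{-1/(2t)}+4\sqrt5\,\lambda\,(n/k)^{1/(4t)}.$$
Since $L_k=2a$, the theorem follows. □

**Proof of Theorem 2.1(a).** The case $\lambda=1$ follows from $L_k-\bar f\le w(f)$. Otherwise let $\tau=\ln(nk)/(4\ln(1/\lambda))$, so that
$$k^{-1/(2\tau)}=\lambda(n/k)^{1/(4\tau)}=\lambda^\theta.$$
The lower bound on $\lambda$ gives $\tau^2\ge\ln^2(nk)/(16\ln n)\ge\frac14\ln k$. For $t=\lceil\tau\rceil$ we therefore have $\lambda(n/k)^{1/(4t)}\le\lambda^\theta$ and
$$k^{-1/(2t)}\le\lambda^\theta\exp\big(\ln k/(2\tau^2)\big)\le \mathrm e^2\lambda^\theta.$$
Apply Theorem 3.1, and note that $6\mathrm e^2+18<63$. □

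## 4 Randomization

Let $G_0$ be the random graph on $\{1,\dots,n\}$ in which each pair is an edge independently with probability $d/n$. Give its edges independent uniform signs $\sigma_{uv}=\pm1$.

**Theorem 4.1** *There are positive absolute constants $c_1,c_2,d_0,n_0$ with the following property. Let $n\ge n_0$, $2\le k\le n$ and $d_0\le d\le \mathrm e^{3\sqrt{\ln n}}$. With probability at least $1/2$, there are a spanning subgraph $G$ of $G_0$ and a $k$-local correlation matrix $X$ such that:*

*(a) $G$ has at least $dn/4$ edges, and its signed adjacency matrix has norm at most $c_1\sqrt d$;*

*(b) $\sigma_{uv}X_{uv}\ge c_2\,d^{-\theta/2}$ on the edges of $G$, and $X_{uv}=0$ on the other edges of $G_0$.*

The proof is completed in Section 5. Until then $d$ lies in the stated range, and $d_0,n_0$ are sufficiently large.

An *arc* $e$ is an edge with a direction, and $\bar e$ is its reverse. By a *walk* we always mean a non-backtracking walk, that is, one in which no step $e$ is immediately followed by $\bar e$. Walks of length $0$ are allowed. The *sign* of a walk is the product of the signs of its steps.

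**Lemma 4.2** *There is an absolute constant $c_1\ge3$ such that the following holds for each integer $\ell\ge1$. With probability at least $3/4$, we can delete all edges at some vertices of the unsigned graph $G_0$ and obtain a graph $G$ with these properties:*

*(i) $G$ has at least $dn/4$ edges and maximum degree at most $2d$;*

*(ii) every set of $u\le n/(10d)^{\ell+2}$ vertices spans at most $(1+\frac1{\ell+1})u$ edges;*

*(iii) for $t\le\ln n$, at most $(2d)^t\ln^3n/n$ walks of length $t$ from any given vertex repeat a vertex;*

*(iv) for uniform random signs on $G$, the signed adjacency matrix $A$ satisfies $\|A\|\le c_1\sqrt d$ with probability at least $1-n^{-2}$.*

**Proof.** Call a walk a *lasso* if its first repetition of a vertex occurs at its last step. The expected number of lassos of length $j$ from a vertex $v$ of $G_0$ is at most $jd^j/n$. Let $Z_v$ be the sum, over $j\le\ln n$, of $d^{-j}$ times the number of these lassos. Then $\mathbf EZ_v\le\ln^2n/n$.

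Delete the edges at all vertices of degree greater than $2d$, and then those at all vertices with $Z_v>\ln^3n/n$. A walk that repeats a vertex begins with a lasso, so (iii) holds. The expected number of deleted edges is at most
$$dn\Pr\big[\mathrm{Bin}(n,d/n)>2d-1\big]+2dn/\ln n\le dn/100.$$
Also, $G_0$ has at least $0.4\,dn$ edges with probability $1-o(1)$. By Markov's inequality, (i) holds with probability at least $0.9-o(1)$.

For (ii), let $m$ be the least integer exceeding $(1+\frac1{\ell+1})u$. The probability that some $u$ vertices span at least $m$ edges is at most
$$\Big(\frac{\mathrm en}u\Big)^u\Big(\frac{\mathrm eud}{2n}\Big)^m=\Big(\frac{\mathrm e^2d}2\Big)^u\Big(\frac{\mathrm eud}{2n}\Big)^{m-u}\le\Big(\frac{\mathrm e^2}{20}\Big)^u.$$
Only $u\ge4$ can violate (ii), and these terms add up to less than $0.04$.

For (iv) we use Theorem 2.1 of Le, Levina and Vershynin [12], in the following form. In a random graph with edge probability $\delta/n$, with probability at least $1-n^{-3}$, deleting the edges at any set of at most $10n/\delta$ vertices leaves an adjacency matrix within $O(\sqrt\delta+\sqrt{\delta'})$, in norm, of the expected adjacency matrix of the original graph. Here $\delta'$ is the maximum degree after the deletion.

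Apply this with $\delta=d/2$ to the graph of positive edges and to the graph of negative edges. In each we select the vertices of degree greater than $2d$. If there were $m=\lceil20n/d\rceil$ of them, some $m$ vertices would meet more than $dm$ edges of that graph. By Chernoff's bound, this has probability at most $(\mathrm ed/20)^m\mathrm e^{-dm/6}\le \mathrm e^{-n}$.

The two expected matrices are equal. Hence the difference of the two pruned matrices has norm at most $c_1\sqrt d$, with probability at least $1-3n^{-3}$. The matrix $A$ arises from this difference by setting some rows and columns to zero. By Markov's inequality, the unsigned graph satisfies (iv) with probability at least $1-3/n$. □

Put
$$\rho=c\,d^{-\theta/2},$$
where $0<c\le \mathrm e^{-60}$ is an absolute constant, to be fixed at the end of Section 5. If $\rho\sqrt d\le1$, then Theorem 4.1 holds with $c_2=c/c_1$: use Lemma 4.2 with $\ell=1$, and take $X=I+A/(c_1\sqrt d)$. So we assume from now on that
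$$\rho\sqrt d>1. \tag{4.1}$$
Since $1-\theta=\ln(n/k)/\ln(nk)$, this implies $\ln(n/k)>120\ln n/\ln d\ge40\sqrt{\ln n}$.

Let $\ell$ be the largest integer with $(10d)^{\ell+2}\,k\ln^3n\le n$. By the last inequality, $\ell\ge10$. We fix a graph $G$ as in Lemma 4.2 for this $\ell$, and define
$$\varepsilon=\frac1\ell+\frac1{\ln(1/\rho)},\qquad \ell'=\lfloor(1-2\varepsilon)\ell\rfloor,\qquad T_0=\frac{\ln(nk)}{\ln d},\qquad T=\lfloor T_0\rfloor-\ell+\ell'.$$
We have $\varepsilon<1/8$, $\ell\le T_0$ and $T_0-T\le2+2\varepsilon\ell$. Consequently,
$$\tfrac16\sqrt{\ln n}\le T_0/2\le T\le T_0\le\tfrac12\ln n. \tag{4.2}$$

We write $a\lesssim b$ if $a\le\kappa^Tb$ for an absolute constant $\kappa$ *that does not depend on $c$*. By (4.2), each of $d$, $\ln n$, $T$ and $2^\ell$ is $\lesssim1$. So are $1/\varepsilon\le\ell$ and $1/\rho<\sqrt d$.

All our error terms will be controlled by the estimates
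$$\rho^Tk\lesssim c^T,\qquad \rho^td^t/n\lesssim c^T,\qquad\rho^td^{(t-\ell')/2}\lesssim c^T\qquad(0\le t\le T). \tag{4.3}$$
For the first, note that $k=d^{\theta T_0/2}$, that $T_0-T\le4+2\ell/\ln(1/\rho)$, and that $d^{\theta/2}\le1/\rho$. Hence
$$\rho^Tk=c^Td^{\theta(T_0-T)/2}\le c^Td^2\mathrm e^{2\ell}.$$
By (4.1), it is enough to check the other two at $t=T$. There they follow from the first, because $d^T/n\le k$ and $d^{T-\ell'}\le nk/d^\ell\lesssim k^2$. The last step uses $n/k\lesssim d^\ell$, which holds by the maximality of $\ell$.

In a signed graph, let $A_t(u,v)$ be the sum of the signs of the walks of length $t$ from $u$ to $v$. Let $P_t(e,v)$ be the corresponding sum over the walks with first step $e$ and last vertex $v$, with $P_0=0$.

**Lemma 4.3** *Suppose that a signed graph has maximum degree at most $2d$ and that $\|A_1\|\le\gamma$, where $\gamma\ge\sqrt{2d}$. Then $\|A_t\|\le(2\gamma)^t$ and $\|P_t\|\le(2\gamma)^t$ for all $t$.*

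**Proof.** Let $D$ be the diagonal matrix of degrees. Then $A_2=A_1^2-D$, and $A_{t+1}=A_tA_1-A_{t-1}(D-I)$ for $t\ge2$. This gives the first bound by induction. If $e$ has head $u$, then
$$P_t(e,v)=\sigma_e\big(A_{t-1}(u,v)-P_{t-1}(\bar e,v)\big).$$
Hence $\|P_t\|\le\sqrt{2d}\,\|A_{t-1}\|+\|P_{t-1}\|$, which gives the second. □

The next lemma gains a factor $d^{-\ell/2}$ over such bounds, on suitable submatrices. For arcs $e,e'$ of $G$, let $B_t(e,e')$ be the sum of the signs of the walks of length $t$ with first step $e$ and last step $\overline{e'}$. The matrix $B_t$ is symmetric.

Call a set $J$ of arcs *dispersed* if, for every arc $g$, at most $2^\ell$ walks of length $\ell-1$ have their first step in $J$ and last step $g$. This property does not depend on the signs, and it passes to subsets.

**Lemma 4.4** *With probability $1-o(1)$ over the signs, for all $\ell\le t\le T$ and all dispersed sets $J$,*
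$$\|B_t[J]\|\lesssim d^{(t-\ell)/2}+d^t/n.$$

**Proof.** Fix $t$. Call a unit vector *flat* if its nonzero entries have equal absolute values. A unit vector whose entries have absolute values $y_1\ge y_2\ge\cdots$ is a combination of flat vectors supported within its support, with coefficients $\sqrt m\,(y_m-y_{m+1})$. These coefficients add up to at most
$$\sum_m y_m/\sqrt m\le\sqrt{1+2\ln n}\lesssim1.$$
It therefore suffices to bound $|y^\top B_ty'|$ for flat $y,y'$ with dispersed supports. By symmetry, we may suppose that the support of $y$ has size $m$ and that of $y'$ has size at most $m$. For each $m$ there are at most $n^{4m}$ such pairs. All maxima below are taken over these pairs and over all $m$.

Choose a set $\Xi$ of edges by including each edge independently with probability $1/T$. Let $B^\Xi$ be the part of $B_t$ coming from the walks whose $(\ell-1)$-th step lies in $\Xi$ and whose other steps do not. A walk with distinct edges is retained with probability
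$$q=T^{-1}(1-1/T)^{t-1}\ge1/(\mathrm eT),$$
and any other walk with probability at most $1/T$. Bounding row and column sums by Lemma 4.2(iii), we get
$$\|B_t-q^{-1}\mathbf E_\Xi B^\Xi\|\lesssim d^t/n. \tag{4.4}$$

Now fix $\Xi$ and the signs outside $\Xi$. Splitting each walk at its $(\ell-1)$-th step gives
$$y^\top B^\Xi y'=\sum_g\sigma_g\,a_gb_g,$$
where $g$ ranges over the arcs of $\Xi$, and $a_g$, $b_g$ are as follows.

The number $a_g$ is a sum over the walks of length $\ell-1$ that end with $g$ and have their earlier steps outside $\Xi$. Each term is the entry of $y$ at the first step, times the signs of the steps before $g$. Since the support of $y$ is dispersed, $|a_g|\le2^\ell/\sqrt m$.

The number $b_g$ equals $\sum_{e'}y'_{e'}P_{t-\ell+1}(e',v)$, where $v$ is the head of $g$ and $P$ is computed in $G-\Xi$. No backtracking can occur next to $g$, because $g$ lies in $\Xi$. Let $\gamma_\Xi$ be the larger of $\sqrt{2d}$ and the norm of the signed adjacency matrix of $G-\Xi$. By Lemma 4.3, $\|b\|_2\le\sqrt{2d}\,(2\gamma_\Xi)^{t-\ell+1}$.

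Neither $a$ nor $b$ depends on the signs in $\Xi$. So $y^\top B^\Xi y'$ is a linear combination of these independent signs. Its squared coefficients add up to at most $V/m$, where
$$V=4d\cdot4^\ell(2\gamma_\Xi)^{2(t-\ell+1)}.$$
By Hoeffding's inequality,
$$\Pr\big[\max|y^\top B^\Xi y'|>x\sqrt{V\ln n}\,\big]\le\sum_{m\ge1}2n^{m(4-x^2/2)}.$$
The conditional expectation of the maximum is thus $O(\sqrt{V\ln n})\lesssim\gamma_\Xi^{\,t-\ell+1}$.

The signed adjacency matrix of $G-\Xi$ is the average of $A$ and of the matrix obtained from $A$ by reversing the signs in $\Xi$. Both have uniform random signs. By Lemma 4.2(iv), $\gamma_\Xi\le c_1\sqrt d$ except with probability $2n^{-2}$. Always $\gamma_\Xi\le2d$, and $d^T\le n^2$. Hence, for every $\Xi$,
$$\mathbf E_\sigma\max|y^\top B^\Xi y'|\lesssim d^{(t-\ell)/2}.$$
By convexity, the same bound holds with $q^{-1}\mathbf E_\Xi B^\Xi$ in place of $B^\Xi$. Apply Markov's inequality with the factor $T^2\lesssim1$, take the union over $t$, and add (4.4). The probability of failure is at most $1/T$. □

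## 5 Factorization

We now fix signs for which $\|A\|\le c_1\sqrt d$ and the conclusion of Lemma 4.4 holds. The *value* of a walk of length $t$ is $\rho^t$ times its sign. The *matrix of* a family of walks has as its $(u,v)$ entry the total value of its members going from $u$ to $v$. We study the matrix of all walks of $G$ of length at most $T$,
$$Y=\sum_{t=0}^T\rho^tA_t. \tag{5.1}$$
Our aim is to show that $Y[S]$ is nearly positive semidefinite whenever $|S|\le k$. We begin by enlarging $S$.

**Lemma 5.1** *Every set $S$ of at most $k$ vertices lies in a set $U$ with $|U|\le2k\ell(\ell+1)$ such that the set $J$ of arcs leaving $U$ is dispersed, and $B_t[J]=0$ for $1\le t\le\ell$.*

**Proof.** Let $\Phi(U)$ be the number of edges spanned by $U$, minus $(1+1/\ell)|U|$. Choose $U\supseteq S$ to maximize $\Phi$ subject to $|U|\le k\ln^3n$. By Lemma 4.2(ii),
$$-2k\le\Phi(S)\le\Phi(U)\le-\frac{|U|}{\ell(\ell+1)}.$$
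This gives the bound on $|U|$. It also shows that $\ell^2$ further vertices can be added without violating the size constraint.

Contract $U$ to a single vertex $*$, discarding loops and keeping parallel edges. The maximality of $\Phi(U)$ has the following consequence:

(∗) A connected subgraph containing $*$ and $m\le\ell^2$ other vertices has at most $m+m/\ell$ edges. Its cycle space therefore has dimension at most $m/\ell$.

A walk of length at most $\ell$ with first step in $J$ is a path in the contracted graph. Indeed, its first repetition of a vertex would produce a cycle in a subgraph as in (∗) with $m<\ell$. In particular, such a walk does not return to $U$, and $B_t[J]=0$ for $t\le\ell$.

Fix an arc $g$, and consider the walks of length $\ell-1$ with first step in $J$ and last step $g$. They are paths from $*$ to the head of $g$. Select such paths one at a time, each containing an edge not used by the earlier ones, for as long as possible. Every selected path after the first increases the dimension of the cycle space of the union.

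If $\ell+1$ paths were selected, we would have dimension at least $\ell$ with $m\le\ell^2-1$, contrary to (∗). So the process stops after at most $\ell$ paths. Their union contains all the paths under consideration, and its cycle space has dimension at most $\ell$ by (∗). Distinct paths with the same ends have distinct edge sets, and these differ by elements of the cycle space. Hence there are at most $2^\ell$ paths. □

**Lemma 5.2** *Let $U$ be as in Lemma 5.1, and let $H$ be the subgraph induced by $U$. The matrix of the walks of $H$ of length at most $T$ differs from a positive semidefinite matrix by a matrix of norm $\lesssim c^T$.*

**Proof.** By Lemma 4.2(ii), every subgraph of $H$ has at most $1+1/\ell$ times as many edges as vertices. By the max-flow min-cut theorem, $H$ therefore has a fractional orientation (compare [8]). That is, there are numbers $\omega_e\ge0$ on the arcs, with $\omega_e+\omega_{\bar e}=1$, whose sum over the arcs leaving any vertex is at most $1+1/\ell$. Consequently,
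$$\sum_{e'\text{ may follow }e}\omega_{e'}\le\omega_e+1/\ell. \tag{5.2}$$

Call an arc *up* if $\omega_e>1-\varepsilon$, *down* if $\omega_e<\varepsilon$, and *level* otherwise. Reversal exchanges up and down arcs and preserves level arcs. At most one up arc leaves each vertex.

If $e$ is not down, the right side of (5.2) is at most $2\omega_e$. Consider the walks of length $t\ge1$ from a given vertex that have no down step. By induction, the values of $\omega$ at their last steps add up to at most $2^t$. Therefore
$$\text{at most }2^t/\varepsilon\text{ walks of length }t\text{ from a given vertex have no down step.} \tag{5.3}$$

Call a walk *bad* if some down step comes before some up step, and *good* otherwise. The matrix in the lemma equals the matrix of all good walks, minus that of the good walks longer than $T$, plus that of the bad walks of length at most $T$. We treat these three matrices in reverse order.

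*Bad walks.* A bad walk contains a down step and a later up step with only level steps between them. By (5.2), $\omega$ increases by at most $1/\ell$ from one step to the next. So there are at least $\ell'$ of these level steps.

The unsigned adjacency matrix of $H$ equals $Q+Q^\top$, where $Q$ has the entries $\omega_e$. The row sums of $Q$ are at most $2$ and its column sums at most $2d$, so $\|Q+Q^\top\|\le4\sqrt d$. By Lemma 4.3 with all signs positive, the matrix counting the walks of length $j$ in $H$ has norm at most $(8\sqrt d)^j$. By (5.3), the symmetric matrix counting the level walks of length $\ell'$ has norm at most $2^{\ell'}/\varepsilon$.

Split a bad walk of length $t\le T$ into an initial part, $\ell'$ level steps, and a final part. By entrywise domination and (4.3), the matrix of the bad walks of length $t$ has norm at most
$$\rho^t(t+1)(8\sqrt d)^{t-\ell'}2^{\ell'}/\varepsilon\lesssim\rho^td^{(t-\ell')/2}\lesssim c^T.$$
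Summing over $t\le T$ preserves this bound.

*Long good walks.* A good walk consists of a walk with no down step, followed by the reverse of another such walk. By (5.3), at most $(t+1)2^t/\varepsilon^2$ good walks of length $t$ join two given vertices. Thus the sum over all good walks converges absolutely. The matrix of those longer than $T$ has norm at most
$$|U|\,\varepsilon^{-2}\sum_{t>T}(t+1)(2\rho)^t\lesssim k\rho^T\lesssim c^T.$$

*All good walks.* Let $R$ be the matrix of all walks having only level steps, including those of length $0$. It is symmetric, and (5.3) gives
$$\|R-I\|\le4\rho/\varepsilon\le4\rho\ln(1/\rho)\le\tfrac12.$$
Let $W$ be the matrix of the walks with no down step that either have length $0$ or end with an up step. Then $WR$ is the matrix of all walks with no down step. All these sums converge absolutely by (5.3).

A good walk splits uniquely into three possibly empty parts: the part ending with its last up step, a level part, and the part beginning with its first down step. The product $WRW^\top$ sums over all concatenations of three such parts.

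A concatenation backtracks only if the level part is empty and an up arc $e$ is immediately followed by $\bar e$. In that case, what precedes $e$ is an arbitrary walk with no down step ending at the tail of $e$. What follows $\bar e$ is the reverse of another such walk. Let $F$ be the diagonal $0$–$1$ matrix marking the tails of the up arcs. The matrix of all good walks is then
$$WRW^\top-\rho^2\,WRFRW^\top=W\big(R-\rho^2RFR\big)W^\top.$$
Since $R\succeq\frac12I$ and $\|\rho^2RFR\|\le\frac94\rho^2<\frac12$, this matrix is positive semidefinite. □

**Proof of Theorem 4.1.** The graph and the signs have the properties assumed above with probability at least $3/4-o(1)$. Let $|S|\le k$, and take $U$, $J$ and $H$ as in the last two lemmas.

Consider a walk with both ends in $U$ that does not stay in $H$. Cut it just before its first step leaving $U$ and just after its last step entering $U$. These two steps are not edges of $H$, so the three parts can be chosen independently without creating a backtrack. The matrix of such walks of length $t$ is therefore
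$$\rho^t\sum_{t_1+t_2+t_3=t,\ t_2>\ell}A^H_{t_1}\,E\,B_{t_2}[J]\,E^\top A^H_{t_3}.$$
Here $A^H_j$ is computed in $H$, and $E$ is the incidence matrix between the vertices of $U$ and the arcs of $J$ leaving them. We have $\|E\|\le\sqrt{2d}$ and $\|A^H_1\|\le c_1\sqrt d$. For $t\le T$, Lemmas 4.3 and 4.4 and (4.3) show that the displayed matrix has norm
$$\lesssim\rho^t\big(d^{(t-\ell)/2}+d^t/n\big)\lesssim c^T.$$
Together with Lemma 5.2, this shows that $Y[U]$, and hence $Y[S]$, is within norm $\lesssim c^T$ of a positive semidefinite matrix.

Next we estimate the entries of $Y$. A walk of positive length from $u$ to $u$ repeats a vertex. If $uv$ is an edge, then a walk of length at least $2$ from $u$ to $v$ either repeats a vertex, or extends by the arc $vu$ to a walk that does. By Lemma 4.2(iii) and (4.3),
$$|Y_{uu}-1|\lesssim c^T,\qquad |Y_{uv}-\rho\sigma_{uv}|\lesssim c^T\quad\text{for every edge }uv\text{ of }G.$$

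Since $1/\rho\lesssim1$, each of the three errors just found is at most $(\kappa c)^T\rho$, for an absolute constant $\kappa$ independent of $c$. We now fix $c=\min\{\mathrm e^{-60},1/(4\kappa)\}$. All three errors are then at most $\rho/4\le1/4$.

Define $X_{uu}=1$, and $X_{uv}=Y_{uv}/2$ for $u\ne v$. For $|S|\le k$,
$$X[S]=\tfrac12Y[S]+\operatorname{diag}\big(1-\tfrac12Y_{uu}\big)\succeq\big(-\tfrac18+\tfrac38\big)I,$$
so $X$ is a $k$-local correlation matrix. On the edges of $G$ we have $\sigma_{uv}X_{uv}\ge3\rho/8\ge\rho/c_1$. Every other edge of $G_0$ has an end that is isolated in $G$, so $X$ vanishes there. The theorem holds with $c_2=c/c_1$. □

## 6 Sharpness of the estimate

**Proof of Theorem 2.1(b).** Let $c_3=\max\{d_0,64c_1^2\}$ and $d=c_3/\lambda^2$. For large $n$, this $d$ lies in the range of Theorem 4.1. Take $G$ and $X$ from that theorem.

Split the vertices into two classes so that at least half of the edges of $G$ join the two classes. Let $f$ be the sum of $\sigma_{uv}\xi_u\xi_v$ over these edges. Then $f$ is bilinear, $\bar f=0$ and $w(f)\ge dn/8$.

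We can write $f=y^\top Az$, where $y$ and $z$ are the restrictions of $\xi$ to the two classes. Hence $|f|\le c_1\sqrt d\,n/2$, and
$$\operatorname{osc}(f)\le\frac{8c_1}{\sqrt d}\,w(f)\le\lambda\,w(f).$$
On the other hand, Lemma 2.2(b) and the inequality $\arcsin x\ge x$ on $[0,1]$ give
$$\mathrm{SA}_k\ge\frac2\pi\,c_2\,d^{-\theta/2}\,w(f)\ge\frac{2c_2}{\pi\sqrt{c_3}}\,\lambda^\theta\,w(f).\qquad\square$$

**Remark 6.1** For bilinear functions, Theorem 2.1 compares $C_k$ with the maximum itself. If $f$ is bilinear and $\max f-\bar f\ge\frac12\mathrm e^{-\sqrt{\ln n}}\,w(f)$, then
$$\max f-\bar f\le C_k-\bar f\le126\,(\max f-\bar f)^{\theta}\,w(f)^{1-\theta}.$$
For example, at $k=n^{1/3}$ the right side is a constant times the geometric mean of $\max f-\bar f$ and $w(f)$. By part (b), no smaller fixed power of $n$ gives this guarantee.

The worst case of Theorem 2.1 is also the typical case on sparse random graphs.

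**Theorem 6.2** *Let $2\le k\le n$ and $\max\{d_0,25\}\le d\le \mathrm e^{2\sqrt{\ln n}}$, and let $f=\sum\sigma_{uv}\xi_u\xi_v$, the sum being over all edges of $G_0$. With probability tending to $1$ as $n\to\infty$, both $\mathrm{SA}_k$ and $C_k=M_k=L_k$ lie between two positive absolute constant multiples of*
$$n\,d^{\,\ln n/\ln(nk)}.$$

**Proof.** The displayed quantity is $nd^{1-\theta/2}$. With probability $1-o(1)$ we have $0.4\,dn\le w(f)\le0.6\,dn$. Given such a graph, Hoeffding's inequality and a union bound over the $2^n$ points give $\max|f|\le n\sqrt d$ with probability $1-o(1)$. Theorem 2.1(a) with $\lambda=5/\sqrt d$ now yields the upper estimate.

By Theorem 4.1 and Lemma 2.2(b), $\mathrm{SA}_k\ge\frac{c_2}{2\pi}\,nd^{1-\theta/2}$ with probability at least $1/2$. Resampling the coefficient of one pair changes $\mathrm{SA}_k$ by at most $2$, and it changes the coefficient with probability at most $2d/n$. By the Efron–Stein inequality, the variance of $\mathrm{SA}_k$ is at most $2dn$. Since $\sqrt{dn}=o(nd^{1-\theta/2})$, Chebyshev's inequality shows that half of the stated lower bound holds with probability $1-o(1)$. □

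Two questions are not settled here. First, Theorem 3.1 remains valid for $\lambda<\mathrm e^{-\sqrt{\ln n}}$, but we have not shown it to be sharp in that range. Second, for functions that are not bilinear, our estimate involves $\max f-\min f$, and we do not determine the worst value of $C_k$ in terms of $\max f-\bar f$ and $w(f)$ alone.
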